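# LET EXPLORATION PAY: A SIMPLER PROOF OF THE COACH REGRET BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The COACH algorithm picks training scenarios with Exp3 on cached rewards and picks supervisors with a discounted upper-confidence rule. Its main theorem bounds the sum of the two regrets. This note gives a shorter, self-contained proof under the same assumptions. The main simplification is that the exploration floor of Exp3 bounds the growth of the total weight by the collected reward on every sample path. The second-order expansion, the variance calculation and the change of sampling distribution all disappear. A counting argument handles the cache, and one determinant estimate handles both covariance updates. The full theorem follows, with one of its terms removed and one constant reduced.

## 1 INTRODUCTION

COACH (Anonymous, 2027) schedules scenarios and human supervisors for interactive imitation learning. Its main guarantee, Theorem A.8 of that paper, answers three questions. *How stale is the cache? How much does scenario selection lose? How much does expert selection lose?*

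The original proof answers the second question with the classical analysis of Exp3. It expands the exponential to second order, bounds the second moment of the reward estimates, and then pays separately for uniform exploration. None of the second-order work is needed. Exploration adds at least the learning rate to each sampling probability, and this alone bounds the exponential update by a linear one.

The proof below has three parts, and none relies on a cited result.

- **Staleness.** Each change in the rewards is charged until every scenario has been refreshed. Counting the unrefreshed scenarios gives a harmonic sum.
- **Scenario selection.** A one-step inequality for the total weight replaces the second-order analysis. The only probabilistic fact needed for Exp3 is that its estimator is unbiased.
- **Expert selection.** The usual determinant argument is run once for both the full and the diagonal update.

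## 2 Related Work

**Exponential Weights.** Anonymous (2027) gives the only proof of the combined theorem that I know, and its Exp3 lemma follows Auer et al. (2002). Analyses of the loss-based variant also pass through a second-order term (Bubeck & Cesa-Bianchi, 2012; Zhang et al., 2026, Proposition A.4). A bound of the form $\log N/\eta+\gamma K$ is not new: Audibert & Bubeck (2010) obtain one within their general theory of implicitly normalized forecasters, and they also study logarithmic reward estimates. The closest technique is that of Neu (2015), who uses an additive constant in the denominator to bound an importance-weighted estimate by a logarithm. Neu uses this for concentration and keeps the second-order analysis of the weights. Lemma 4.2 applies the device to the weights of unmodified Exp3. I have not seen that argument elsewhere.

**Coupon Collection.** Charging cache error to individual drift steps comes from Anonymous (2027). The waiting time in Lemma 4.1 is that of the dependent coupon collector of Göbel et al. (2018, Theorem 6). They use the multiplicative drift theorem, which Doerr et al. (2011) derive from the additive drift theorem. I borrow the idea of summing relative decrements. For a decreasing integer count over a finite horizon, neither drift theorem is needed.

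**Elliptical Potentials.** Optimism combined with a determinant potential is standard (Abbasi-Yadkori et al., 2011). Russac et al. (2019) treat discounting, and Ruan et al. (2020, Lemma 29) treat general positive semidefinite increments through $\det(I+X)\ge1+\operatorname{tr}X$. Lemma 4.3 combines these ideas and adds no new one.

## 3 Problem Formulation

This section restates the setting of Anonymous (2027, Appendix A). There are $K$ episodes, a set $\mathcal Z$ of $N\ge2$ scenarios, and finitely many experts. Sums over $k$ run from $1$ to $K$ unless indicated otherwise.

**Scenario Selection.** Episode $k$ has true rewards $r_{k,z}$ and cached rewards $\hat r_{k,z}$. Fix $0<\gamma\le1/2$ and $0<\eta\le\gamma/N$. Start with $w_{1,z}=1$ and write $W_k=\sum_z w_{k,z}$. Given the history $\mathcal F_{k-1}$, the algorithm draws $z_k$ from $p_k$ and updates its weights, where

$$
p_{k,z}=(1-\gamma)\frac{w_{k,z}}{W_k}+\frac\gamma N,\qquad
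\tilde r_{k,z}=\frac{\hat r_{k,z}\mathbf 1\{z_k=z\}}{p_{k,z}},\qquad
w_{k+1,z}=w_{k,z}\,\mathrm e^{\eta\tilde r_{k,z}}. \tag{1}
$$

**Expert Selection.** At the context of episode $k$, expert $m$ has normalized conditional mean utility $\mu_{k,m}$, normalized prediction $F_{k,m}$, and gradient $g_{k,m}\in\mathbb R^d$. With normalized exploration coefficient $\bar\alpha\ge0$, the algorithm chooses

$$
m_k\in\arg\max_m\,(F_{k,m}+\bar\alpha s_{k,m}),\qquad
s_{k,m}=\sqrt{g_{k,m}^\top\Lambda_k^{-1}g_{k,m}}. \tag{2}
$$

Abbreviate $g_k=g_{k,m_k}$ and $s_k=s_{k,m_k}$. For $\delta>0$ and $0<\lambda\le1$, the matrices are $\Lambda_1=\delta I_d$ and $\Lambda_{k+1}=\lambda\Lambda_k+H_k$. The full version uses $H_k=g_kg_k^\top$, and the diagonal version uses $H_k=\operatorname{diag}(g_kg_k^\top)$.

**Regret.** The quantity to bound is $R_{\rm COACH}=R_{\rm cur}+R_{\rm sup}$, where

$$
R_{\rm cur}=\max_z\mathbb E\sum_k(r_{k,z}-r_{k,z_k}),\qquad
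R_{\rm sup}=\mathbb E\sum_k\big(\max_m\mu_{k,m}-\mu_{k,m_k}\big).
$$

**Assumption 3.1** (Boundedness and drift)**.** The vectors $r_k,\hat r_k$ lie in $[0,1]^N$ and are determined by $\mathcal F_{k-1}$, and $\mu_{k,m}\in[0,1]$. Almost surely, $\|r_{j+1}-r_j\|_\infty\le\rho_j$ for deterministic numbers $\rho_j$. Put $V_r=\sum_{j=1}^{K-1}\rho_j$.

**Assumption 3.2** (Refreshes)**.** A set $S_k\subseteq\mathcal Z$ is refreshed at the end of episode $k$. Given everything that precedes this draw, each scenario belongs to $S_k$ with probability at least $p_{\min}>0$. The cache satisfies $\hat r_{k,z}=r_{t_k(z),z}$. Here $t_k(z)$ is the last $j<k$ with $z\in S_j$, or $1$ if there is none. When fresh feedback is used, $t_k(z)=k$ instead.

**Assumption 3.3** (Calibration)**.** All gradients satisfy $\|g_{k,m}\|_2\le L$. There are deterministic $b_k\ge0$ and an event of probability at least $1-\varepsilon$ on which

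$$
|\mu_{k,m}-F_{k,m}|\le\bar\alpha s_{k,m}+b_k\qquad\text{for all }k,m. \tag{3}
$$

**Constants.** Let $B_K=\sum_k b_k$ and $c_\alpha=\max\{1,2\bar\alpha\}$. Let $h_K=\min\{K,(1-\lambda)^{-1}\}$, with $h_K=K$ when $\lambda=1$. The theorem is stated in terms of

$$
A_K=\min\Big\{K,\ \frac{\log N}{\eta}+\frac{(\mathrm e-2)\eta NK}{1-\gamma}+\gamma K\Big\},\qquad
D_K=\min\Big\{K,\ \frac{(\log N+2)V_r}{p_{\min}}\Big\},
$$

$$
Q_K=d\log\Big(1+\frac{L^2h_K}{\delta d}\Big)+Kd\log\frac1\lambda .
$$

## 4 Theoretical Derivations

Bounding $\int_a^{a+x}dt/t$ by the extreme values of its integrand gives

$$
\frac{x}{a+x}\le\log\Big(1+\frac xa\Big)\le\frac xa\qquad(a>0,\ x\ge0). \tag{4}
$$

### 4.1 Cache Error

**Lemma 4.1** (Total staleness)**.** *Under Assumptions 3.1 and 3.2, the error $\Delta=\sum_k\|r_k-\hat r_k\|_\infty$ satisfies*

$$
\mathbb E\Delta\le\frac{(1+\log N)V_r}{p_{\min}}.
$$

*Proof.* Fix $1\le j<K$. For $k>j$, let $n_k$ count the scenarios outside $S_{j+1}\cup\dots\cup S_{k-1}$, so that $N=n_{j+1}\ge n_{j+2}\ge\cdots$. Let $T_j=\{k:\ j<k\le K,\ n_k>0\}$.

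Just before $S_k$ is drawn, $n_k$ is known and $n_k-n_{k+1}$ has conditional mean at least $p_{\min}n_k$. Hence

$$
p_{\min}\,\mathbb E|T_j|\le\mathbb E\sum_{k\in T_j}\frac{n_k-n_{k+1}}{n_k}\le\sum_{i=1}^N\frac1i\le1+\log N .
$$

The middle step holds because the $k$th fraction is at most the sum of $1/i$ over $n_{k+1}<i\le n_k$, and these ranges are disjoint.

The increment $r_{j+1,z}-r_{j,z}$ contributes to $r_{k,z}-\hat r_{k,z}$ only when $t_k(z)\le j<k$, which forces $k\in T_j$. So $\Delta\le\sum_j\rho_j|T_j|$, and taking expectations finishes the proof. □

### 4.2 Curriculum Regret Without a Variance Term

**Lemma 4.2** (First-order bound for Exp3)**.** *Under Assumption 3.1,*

$$
R_{\rm cur}\le\frac{\log N}{\eta}+\gamma K+2\,\mathbb E\Delta .
$$

*Proof.* In episode $k$, put $x=\eta\hat r_{k,z_k}$ and $a=(1-\gamma)w_{k,z_k}/W_k$. Since $x\le\eta\le\gamma/N$, we have $p_{k,z_k}\ge a+x$. By (4), the chosen weight is multiplied by

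$$
\mathrm e^{x/p_{k,z_k}}\le \mathrm e^{x/(a+x)}\le1+\frac xa .
$$

No other weight changes, so

$$
W_{k+1}\le W_k+w_{k,z_k}\frac xa=W_k\Big(1+\frac{\eta\,\hat r_{k,z_k}}{1-\gamma}\Big). \tag{5}
$$

Take logarithms and sum from $W_1=N$, using the upper bound in (4). For every $z$, on every sample path,

$$
\eta\sum_k\tilde r_{k,z}=\log w_{K+1,z}\le\log W_{K+1}\le\log N+\frac{\eta}{1-\gamma}\sum_k\hat r_{k,z_k}.
$$

Multiply by $(1-\gamma)/\eta$ and take expectations. Since $\mathbb E[\tilde r_{k,z}\mid\mathcal F_{k-1}]=\hat r_{k,z}\le1$,

$$
\mathbb E\sum_k(\hat r_{k,z}-\hat r_{k,z_k})\le\frac{\log N}{\eta}+\gamma K .
$$

Replacing $\hat r$ by $r$ changes the sum by at most $2\Delta$. □

### 4.3 Supervision Regret for Both Updates

**Lemma 4.3** (Discounted optimism)**.** *Under Assumptions 3.1 and 3.3, both versions of the update satisfy*

$$
R_{\rm sup}\le c_\alpha\sqrt{2KQ_K}+2B_K+\varepsilon K .
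$$

*Proof.* Put $y_k=\min\{1,s_k\}$. On the event (3), rule (2) gives, for every $m$,

$$
\mu_{k,m}\le F_{k,m}+\bar\alpha s_{k,m}+b_k\le F_{k,m_k}+\bar\alpha s_k+b_k\le\mu_{k,m_k}+2\bar\alpha s_k+2b_k .
$$

The regret of an episode never exceeds $1$, so on this event it is at most $c_\alpha y_k+2b_k$. The complementary event contributes at most $\varepsilon K$ to $R_{\rm sup}$. By Cauchy–Schwarz, it remains to show that $\sum_k y_k^2\le2Q_K$ on every path.

Let $\xi_1,\dots,\xi_d\ge0$ be the eigenvalues of $\Lambda_k^{-1/2}H_k\Lambda_k^{-1/2}$. Their sum is $\operatorname{tr}(\Lambda_k^{-1}H_k)=s_k^2$. This identity also holds in the diagonal version, because there $\Lambda_k$ is diagonal. Using $\lambda\le1$, and then (4) with $a=1$ and $x=y_k^2\le1$,

$$
\frac{\det\Lambda_{k+1}}{\det\Lambda_k}=\prod_i(\lambda+\xi_i)\ge\lambda^d\prod_i(1+\xi_i)\ge\lambda^d(1+y_k^2)\ge\lambda^d\,\mathrm e^{y_k^2/2}.
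$$

Since $\operatorname{tr}H_k\le L^2$, we have $\operatorname{tr}\Lambda_{K+1}\le d\delta+L^2\sum_{j=0}^{K-1}\lambda^j\le d\delta+L^2h_K$. Multiplying the determinant ratios and applying AM–GM to the eigenvalues of $\Lambda_{K+1}$ gives

$$
\delta^d\lambda^{Kd}\exp\Big(\frac12\sum_ky_k^2\Big)\le\det\Lambda_{K+1}\le\Big(\delta+\frac{L^2h_K}{d}\Big)^d .
$$

Taking logarithms yields $\sum_ky_k^2\le2Q_K$. □

### 4.4 Combined Bound

**Theorem 4.4** (Theorem A.8 of Anonymous, 2027)**.** *Under Assumptions 3.1–3.3, the rules (1) and (2) satisfy*

$$
\boxed{R_{\rm COACH}\le A_K+2D_K+c_\alpha\sqrt{2KQ_K}+2B_K+\varepsilon K.}
$$

*Moreover,*

$$
R_{\rm COACH}\le\min\{K,\,A_K+2D_K\}+\min\{K,\,c_\alpha\sqrt{2KQ_K}+2B_K+\varepsilon K\}\le2K .
$$

*Proof.* Both regrets are at most $K$ by boundedness. For $u,v\ge0$ we have $\min\{K,u+2v\}\le\min\{K,u\}+2\min\{K,v\}$. Lemmas 4.1 and 4.2 therefore give

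$$
R_{\rm cur}\le\min\Big\{K,\frac{\log N}{\eta}+\gamma K\Big\}+2\min\Big\{K,\frac{(1+\log N)V_r}{p_{\min}}\Big\}\le A_K+2D_K. \tag{6}
$$

Adding Lemma 4.3 proves the first bound. Capping each regret at $K$ before adding proves the second. □

## 5 Discussion

**What Becomes Simpler.** Table 1 lists the steps that are removed. The Exp3 step is the main gain, over both the original proof and a proof assembled from the results in Section 2. The other two parts adapt known arguments, and the supervision part changes least.

Table 1: Steps of the original proof and their replacements.

| Part | Original proof | This proof |
|---|---|---|
| Cache | Iterated conditioning for a geometric tail, a union bound, a truncated series and an integral | One conditional mean and a harmonic sum |
| Exp3 | Quadratic bound on the exponential, a second-moment estimate, and a change from unmixed to mixed probabilities | Inequality (5) |
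| Supervision | Separate determinant formulas for the two updates | One eigenvalue product |

**Strength of the Bound.** No assumption is added. Inequality (6) drops the term $(\mathrm e-2)\eta NK/(1-\gamma)$ from $A_K$ and replaces $\log N+2$ by $\log N+1$ in $D_K$. The original tuning is $\gamma=\min\{1/2,\sqrt{N\log N/K}\}$ and $\eta=\gamma/N$. With it, the first minimum in (6) is at most $2\sqrt{KN\log N}$: substitute when $K\ge4N\log N$, and use the cap $K$ otherwise.

**Limitations.** The scope is that of the original theorem. Calibration of the neural predictor is assumed, and the bound concerns the two bandit regrets, not the quality of the final imitation policy.

## 6 Conclusion

The COACH regret bound follows from tracking three quantities: the number of unrefreshed scenarios, the total Exp3 weight, and the covariance determinant. Each obeys an elementary one-step inequality. For the total weight, the exploration floor makes that inequality linear in the collected reward, so no variance analysis is required.
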